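# The Exact Null Mean of the Leave-One-Out Kernel Likelihood Ratio: Finite-Sample Calibration and Sharp Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out kernel density estimation is used in goodness-of-fit testing to keep a nonparametric likelihood ratio from being inflated by the fit. We determine how much inflation remains. The null mean of the ratio is computed exactly, for every sample size and every nonnegative kernel. For the reflected Gaussian kernel on $[0,1]^d$, leaving one out asymptotically removes the fraction $1/\zeta(1+d/2)$ of the logarithm of this mean, about 38% when $d=1$. Dividing by the exact mean gives a test that is valid in finite samples for any null family, without splitting or resampling. The normalized statistic also attains the minimax regret among all e-values, including the leading constant. This holds over a kernel-dependent class in every dimension. After averaging over kernels, it holds adaptively over univariate densities that are bounded below and have bounded Fisher information.

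## 1 Introduction

A likelihood ratio has mean at most one under the null hypothesis, so it exceeds $1/\alpha$ with probability at most $\alpha$. Any nonnegative statistic with mean at most one under every null distribution is called an *e-value* (Grünwald et al., 2024). In goodness-of-fit (GoF) testing the alternative density must be estimated, and fitting it to the data generally destroys this property.

Wasserman et al. (2020) restored the property by splitting the sample or by processing it in a fixed order. Dixit and Martin (2023) obtained the optimal first-order growth rate with a recursive mixture estimator, and Hao and Chan (2026) constructed sequential GoF tests from spacings. The leave-one-out (LOO) likelihood requires neither a split nor an ordering. It was introduced for bandwidth selection by Habbema et al. (1974) and Duin (1976), and Hall (1987) analyzed its logarithm.

Let $X_1,\ldots,X_n$ be i.i.d. with density $f$, and consider
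$$H_0: f=f_0(\cdot;\theta)\quad\text{for some }\theta\in\Theta .$$
Al-Labadi et al. (2026) proposed the statistic
$$T_n=\frac1{M_n}\prod_{i=1}^n\hat f_{-i}(X_i),\qquad M_n=\sup_{\theta\in\Theta}\prod_{i=1}^nf_0(X_i;\theta),\tag{1}$$
where $\hat f_{-i}$ is the kernel density estimator computed without $X_i$. They prefer it to the full-sample estimator $\hat f_n$ because the latter inflates the ratio, and they calibrate $T_n$ by a parametric bootstrap.

This raises the question of how much of the inflation is removed. Under a simple null with a positive density, the means of the LOO and full-sample statistics are
$$Z_n=\int\prod_{i=1}^n\hat f_{-i}(x_i)\,dx_1\cdots dx_n,\qquad Z_n^+=\int\prod_{i=1}^n\hat f_n(x_i)\,dx_1\cdots dx_n.\tag{2}$$
We evaluate both integrals exactly. The inflation comes from cycles of observations, each of which supports the density estimate at the next. Leaving one out deletes the cycles of length one and keeps all longer ones. We then show that the correction $T_n/Z_n$ is optimal to second order.

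The closest exact results concern a finite alphabet with no observation left out. Szpankowski (1998) analyzed the multinomial sum with the tree function. Agrawal (2020) and Guo and Richardson (2021) evaluated a shrinkage version of it, and their identity is a special case of Theorem 1. On the side of optimality, Rissanen et al. (1992) and Yang and Barron (1999) studied the order of the regret for smooth densities. Mourtada (2023) characterized it up to constants for Gaussian ellipsoids, and Xu and Liang (2010) found sharp constants for Gaussian prediction. To our knowledge, neither the value of $Z_n$ nor the sharp optimality of a normalized LOO likelihood has appeared in the literature.

Section 2 describes the estimators. Section 3 contains the exact formula, its asymptotics and the optimality theorem. Section 4 gives a calibration algorithm, Section 5 gives examples, and Section 6 concludes.

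## 2 Kernel Density Estimation

Let the observations lie in a $\sigma$-finite measure space $(S,dx)$. Let $k\ge0$ be a nonrandom measurable function with $\int k(y,x)\,dx=1$ for every $y$, and put
$$\hat f_n(x)=\frac1n\sum_{j}k(X_j,x),\qquad \hat f_{-i}(x)=\frac1{n-1}\sum_{j\ne i}k(X_j,x).$$
The *cycle integrals* of $k$ are
$$t_r=\int k(x_1,x_2)k(x_2,x_3)\cdots k(x_r,x_1)\,dx_1\cdots dx_r,$$
with $t_1=\int k(x,x)\,dx$. We write $s_r=t_r-1$.

### 2.1 Univariate Kernel Density Estimation

Let $K$ be a bounded symmetric density on $\mathbb R$ with characteristic function $\varphi$. For $0<h\le1$, set $K_h=h^{-1}K(\cdot/h)$, and periodize its convolution powers by
$$\Pi_r(x)=\sum_{m\in\mathbb Z}K_h^{*r}(x+2m).$$
The reflected kernel on $[0,1]$ is
$$k_h(y,x)=\Pi_1(x-y)+\Pi_1(x+y).\tag{3}$$
It is symmetric, and $k_h(y,\cdot)$ is the density of $y+hY$ folded into $[0,1]$, where $Y\sim K$. If $K$ vanishes outside $[-1,1]$, then (3) is the usual three-term reflection formula. Otherwise it dominates that formula, so upper bounds on the null mean also apply to the three-term version.

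The orthonormal basis $\phi_0=1$, $\phi_j(x)=\sqrt2\cos(\pi jx)$ diagonalizes $k_h$, with eigenvalues $\varphi(\pi hj)$. Put $c_r=K^{*r}(0)$. For $r\ge2$,
$$c_r=\frac1\pi\int_0^\infty\varphi(z)^r\,dz=O(r^{-1/2}).\tag{4}$$
The bound holds because $\varphi\in L^2$, $\sup_{z\ge1}|\varphi(z)|<1$, and $|\varphi(z)|\le e^{-az^2}$ on $[0,1]$ for some $a>0$.

### 2.2 Multivariate Kernel Density Estimation

On $[0,1]^d$ we use the product kernel $k(y,x)=\prod_{l=1}^dk_h(y_l,x_l)$. For $j\in\{0,1,\ldots\}^d$, its eigenfunctions and eigenvalues are
$$\phi_j(x)=\prod_l\phi_{j_l}(x_l),\qquad\lambda_j=\prod_l\varphi(\pi hj_l).$$
Each $t_r$ is the $d$th power of its univariate counterpart. When $k$ is bounded, $s_r=\sum_{j\ne0}\lambda_j^r$ for $r\ge2$. For any function $f$, we write $f_h(x)=\int k(y,x)f(y)\,dy$.

## 3 Null Mean and Asymptotic Results

Let $(n)_l=n!/(n-l)!$, and define coefficients by the formal series
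$$\sum_{l\ge0}b_lu^l=\exp\Big(\sum_{r\ge2}\frac{s_r}ru^r\Big),\qquad\sum_{l\ge0}b_l^+u^l=\exp\Big(\sum_{r\ge1}\frac{s_r}ru^r\Big).$$
The first result applies to every $S$, $k$ and null family.

**Theorem 1.** *Let $n\ge2$.*

*(i) If $t_2,\ldots,t_n$ are finite, then*
$$Z_n=\sum_{l=0}^n\frac{(n)_l}{(n-1)^l}\,b_l.\tag{5}$$
*If $t_1$ is also finite, then $Z_n^+=\sum_{l=0}^n(n)_l\,n^{-l}b_l^+$. If $t_2=\infty$, then $Z_n=\infty$.*

*(ii) Suppose that $s_r=\sum_{j\neq0}\lambda_j^r$ for all $r\ge2$, with real square-summable $\lambda_j$. Then, for independent standard exponential variables $\xi_j$,*
$$Z_n=\mathbb E\bigg[\Big(1+\frac1{n-1}\sum_{j\ne0}\lambda_j(\xi_j-1)\Big)^n\bigg].\tag{6}$$

*(iii) Under $H_0$, $\mathbb E\,T_n\le Z_n$, with equality for a simple null with a positive density. Hence $\tilde T_n=T_n/Z_n$ is an e-value whenever $0<Z_n<\infty$.*

**Proof.**

**Part (i): Expansion over mappings.** Multiplying out the product in (2) gives
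$$(n-1)^nZ_n=\sum_\sigma\int\prod_{i=1}^nk(x_{\sigma(i)},x_i)\,dx_1\cdots dx_n,$$
where $\sigma$ runs over the self-maps of $\{1,\ldots,n\}$ without fixed points.

If $i$ is not in the image of $\sigma$, then $x_i$ occurs in only one factor, and that factor integrates to one. Deleting such indices repeatedly leaves the cycles of $\sigma$, and a cycle of length $r$ contributes $t_r$. In particular, $t_2=\infty$ implies $Z_n=\infty$.

We use two classical counting facts (Stanley, 1999, Chapter 5). First, there are $l\,n^{n-l-1}$ rooted forests on $n$ labelled vertices with a prescribed set of $l$ roots. Second, when an $r$-cycle has weight $t_r$, the permutations of $l$ points without fixed points have total weight $l!\,a_l$, where
$$A(u)=\sum_la_lu^l=\exp\Big(\sum_{r\ge2}\frac{t_r}ru^r\Big).$$
A map consists of a permutation of its cyclic points and a forest rooted at those points. Writing $[u^m]$ for the coefficient of $u^m$, we therefore obtain
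$$(n-1)^nZ_n=\sum_{l=0}^n\binom nl\,l\,n^{n-l-1}\,l!\,a_l=n!\,[u^n]\,(1-u)e^{nu}A(u).$$
The second equality uses $[u^{n-l}](1-u)e^{nu}=l\,n^{n-l-1}/(n-l)!$.

Since $t_r=1+s_r$, we have $(1-u)A(u)=e^{-u}\sum_lb_lu^l$. Hence
$$(n-1)^nZ_n=n!\,[u^n]\,e^{(n-1)u}\sum_lb_lu^l,$$
which is (5).

For $n^nZ_n^+$, fixed points are allowed. The sum defining $A$ then starts at $r=1$, and $(1-u)A(u)=\sum_lb_l^+u^l$. The same computation gives the stated formula.

**Part (ii): Spectral form.** Let $W=\sum_{j\ne0}\lambda_j(\xi_j-1)$. For small $|u|$,
$$\log\mathbb Ee^{uW}=\sum_{j\ne0}\{-\log(1-u\lambda_j)-u\lambda_j\}=\sum_{r\ge2}\frac{s_r}ru^r.$$
Thus $b_l=\mathbb EW^l/l!$, and (5) is the binomial expansion of (6).

**Part (iii): Validity.** As in Wasserman et al. (2020), bound $M_n$ below by the likelihood at the true parameter. That likelihood cancels in the expectation, leaving at most $Z_n$. ∎

In the rest of this section, $k$ is the reflected product kernel on $[0,1]^d$. We use the following conditions.

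- **(C1)** One of the following holds.
  - (a) $K$ is continuous, and $\varphi$ is nonnegative, integrable and nonincreasing on $[0,\infty)$. We then take the continuous version of $k$ given by its cosine series.
  - (b) $K$ vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$.
- **(C2)** The integral $\int_{-z}^z\{\log K(u)\}^2du$ is finite and grows at most polynomially in $z$.
- **(C3)** $h\asymp n^{-\beta}$ for some $0<\beta<1/(d+1)$.
- **(C4)** The null densities are positive, $\Theta\subset\mathbb R^p$ is bounded, and $\log f_0(x;\theta)$ is Lipschitz in $\theta$, uniformly in $x$.

The Gaussian kernel satisfies (C1a) and (C2). The Epanechnikov, uniform and biweight kernels satisfy (C1b). Condition (C3) includes the rule-of-thumb order $n^{-1/(d+4)}$, and (C4) includes simple nulls. Define
$$\kappa=\sum_{r\ge2}\frac{c_r^d}r,\qquad\kappa^+=\kappa+c_1^d.$$

**Theorem 2.** *Assume (C1).*

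*(i) For all $n\ge2$ and $0<h\le1$,*
$$1\le Z_n\le\frac n{n-1}\,\Delta_h,\qquad\Delta_h=\prod_{j\ne0}\frac{e^{-\lambda_j}}{1-\lambda_j}.$$
*For fixed $h$, $Z_n\to\Delta_h$. Moreover, $\log\Delta_h\le Ch^{-d}$ with $C$ depending only on $K$ and $d$, and one may take $C=\kappa$ when $d=1$.*

*(ii) If $h\to0$ and $nh^d\to\infty$, then*
$$h^d\log Z_n\to\kappa,\qquad h^d\log Z_n^+\to\kappa^+.$$

**Proof.** We first show that, when $d=1$,
$$\max(1,c_r/h)\le t_r\le1+c_r/h,\qquad r\ge1.\tag{7}$$
Under (C1a), $t_r=\sum_{j\ge0}\varphi(\pi hj)^r$, and the integral formula in (4) also holds for $r=1$. Comparing this monotone sum with the integral gives (7).

Under (C1b), the $r$th iterate of $k_h$ is $\Pi_r(x-y)+\Pi_r(x+y)$, so $t_r=\Pi_r(0)+1/2$. Convolution preserves symmetric unimodality on the line and on the circle, as one sees by writing the functions as mixtures of indicators of centered intervals. On the circle this shows that $\Pi_r(0)$ is at least the average value $1/2$. On the line it gives $\sum_{m\ne0}K_h^{*r}(2m)\le1/2$. Since $K_h^{*r}(0)=c_r/h$, (7) follows.

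Taking $d$th powers and using $c_r\le c_1$, we obtain in every dimension
$$0\le h^ds_r\le d(1+c_1)^{d-1}c_r,\qquad h^ds_r\to c_r^d\quad\text{as }h\to0.\tag{8}$$

**Part (i): Finite-sample bounds.** By (8), every $b_l$ is nonnegative. Also $b_0=1$ and
$$\sum_lb_l=\exp\Big(\sum_{r\ge2}\frac{s_r}r\Big)=\Delta_h.$$
The weights in (5) are at most $n/(n-1)$, and each tends to one as $n\to\infty$. This proves the bounds on $Z_n$ and its limit. The bound on $\log\Delta_h$ follows from (4) and (8).

**Part (ii): Small bandwidths.** By (4), (8) and dominated convergence, $h^d\log\Delta_h\to\kappa$. This gives the upper bound.

For the lower bound, fix $R\ge2$. Let $N=\sum_{r=2}^RrN_r$, where the $N_r$ are independent Poisson variables with means $s_r/r$. Dropping the terms $r>R$ from the series defining $b_l$ gives
$$b_l\ge P(N=l)\exp\Big(\sum_{r=2}^R\frac{s_r}r\Big).$$
Put $m=2\mathbb EN=O(h^{-d})=o(n)$. Then $P(N\le m)\ge1/2$, and for $l\le m$ the weight in (5) is at least $(1-m/n)^m$. Hence
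$$\log Z_n\ge\sum_{r=2}^R\frac{s_r}r-\log2-O(h^{-2d}/n).$$
Multiply by $h^d$, let $n\to\infty$, and then let $R\to\infty$. The proof for $Z_n^+$ is the same, with all sums starting at $r=1$. ∎

**Remark 1 (The correction is necessary).** Under $H_0$, Jensen's inequality gives $\mathbb E\log T_n\le0$, so the remaining inflation lies in the upper tail. Suppose that $P(T_n\ge y)\le A/y$ for all $y\ge1$ under the uniform null. Since $T_n\le\|k\|_\infty^n$, integrating the tail gives
$$Z_n\le1+An\log\|k\|_\infty .$$
Under (C1) and (C3), it follows that $\log A\ge(\kappa+o(1))h^{-d}$. Thus $Z_n$ is, on the logarithmic scale, the smallest constant $A$ for which $A/T_n$ is a valid $p$-value.

We now ask whether a different construction could do better than $\tilde T_n$. An oracle that knew $f$ would replace (1) by $T_n^\circ=\prod_if(X_i)/M_n$. In the spirit of the relative growth criterion of Grünwald et al. (2024), define the regret of an e-value $V$, and the minimax regret of a class $\mathcal G$, by
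$$\mathcal R_n(V,f)=\mathbb E_f\log\frac{T_n^\circ}V,\qquad\mathcal R_n^*(\mathcal G)=\inf_V\sup_{f\in\mathcal G}\mathcal R_n(V,f).$$
The infimum is over all e-values for $H_0$, including split, sequential and Bayesian ones.

Fix $\varepsilon_0\in(0,1)$ and $C_0,L>0$. Let $\mathcal H$ consist of the densities on $[0,1]^d$ satisfying $f\ge\varepsilon_0$ and $|f(x)-f(y)|\le C_0\|x-y\|^{1/2}$. We consider a class defined by the smoothing bias,
$$\mathcal B_n=\Big\{f\in\mathcal H:\ n\,\mathrm{KL}(f\|f_h)\le\big(c_1^d-\tfrac12c_2^d\big)h^{-d}\Big\},$$
and, for $d=1$, the Fisher information ball
$$\mathcal F=\Big\{f\text{ an absolutely continuous density on }[0,1]:\ f\ge\varepsilon_0,\ \int\frac{(f')^2}f\le L\Big\}.$$

For $\mathcal F$ we use the Fejér kernel $K^{(0)}(u)=(1-\cos u)/(\pi u^2)$, whose characteristic function is $\varphi_0(z)=(1-|z|)_+$. Its tapered versions are
$$K^{(\tau)}(u)=a_\tau^{-1}K^{(0)}(u)e^{-\tau^2u^2/2},$$
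where $a_\tau$ is the normalizing constant. Let $\bar T_n$ be the average of $\tilde T_n$ over the $n^2$ pairs $\tau,h\in\{1,1/2,\ldots,1/n\}$. This is an e-value, and it depends on neither $L$ nor $\varepsilon_0$.

**Theorem 3.** *Assume (C4).*

*(i) Under (C1a), (C2) and (C3), in every dimension,*
$$\sup_{f\in\mathcal B_n}\mathcal R_n(\tilde T_n,f)\sim\mathcal R_n^*(\mathcal B_n)\sim\kappa^+h^{-d}.$$

*(ii) For $d=1$, every $L>0$ and every $\varepsilon_0\in(0,1)$,*
$$\sup_{f\in\mathcal F}\mathcal R_n(\bar T_n,f)\sim\mathcal R_n^*(\mathcal F)\sim\Big(\frac{3Ln}{2\pi^2}\Big)^{1/3}.$$

**Proof.** Steps 1 and 2 give an upper and a lower bound under (C1a), (C2) and (C3). The two parts then show that the bounds match. We use the elementary inequality
$$a\log(a/b)-a+b=\int_b^a\frac{a-z}z\,dz\le\frac{(a-b)^2}{2\min(a,b)},\qquad a,b>0.\tag{9}$$

**Step 1: An upper bound.** We claim that, uniformly over $f\in\mathcal H$,
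$$\mathcal R_n(\tilde T_n,f)\le n\,\mathrm{KL}(f\|f_h)+\big(\kappa+\tfrac12c_2^d+o(1)\big)h^{-d}.\tag{10}$$
Put $U_x=\hat f_{-1}(x)/f_h(x)$, which has mean one. Since $X_1$ is independent of $\hat f_{-1}$,
$$\mathcal R_n(\tilde T_n,f)=\log Z_n+n\,\mathrm{KL}(f\|f_h)+n\int f(x)\,\mathbb E(U_x-1-\log U_x)\,dx.\tag{11}$$
Fix $\epsilon\in(0,1)$. By (9),
$$U_x-1-\log U_x\le\frac{(U_x-1)^2}{2(1-\epsilon)}+|\log U_x|\,\mathbb I(U_x<1-\epsilon).\tag{12}$$

The class $\mathcal H$ is uniformly bounded, $f_h\ge\varepsilon_0$, and $\|k\|_\infty=O(h^{-d})$. Thus $U_x$ is an average of $n-1$ independent nonnegative variables of size $O(h^{-d})$. Chernoff's inequality gives $P(U_x<1-\epsilon)\le\exp(-a\epsilon^2nh^d)$ for some $a>0$.

Keeping a single term of $\hat f_{-1}$ gives
$$U_x\ge(Cn)^{-1}\prod_lK\{(x_l-X_{2l})/h\}.$$
By (C2), the second moment of the negative part of $\log U_x$ is therefore at most polynomial in $n$. By Cauchy–Schwarz and (C3), the last term in (12) has mean $o(1/n)$, uniformly in $x$ and $f$.

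For the quadratic term, let $Y$ have independent coordinates with density $K$. Folding does not increase distances, so
$$\omega_h:=\sup_x\int k(y,x)\|x-y\|^{1/2}dy\le\mathbb E\big[\min(h\|Y\|,\sqrt d)^{1/2}\big]\to0.$$
It follows that $\|f_h-f\|_\infty\le C_0\omega_h$ and
$$\int k(y,x)^2f(y)\,dy\le f(x)\int k(y,x)^2dy+C_0\omega_h\|k\|_\infty.$$
Consequently,
$$n\int f(x)\operatorname{Var}(U_x)\,dx\le(1+o(1))t_2+o(h^{-d})=(c_2^d+o(1))h^{-d}.$$
Substitute these estimates into (11), apply Theorem 2(ii), and let $\epsilon\to0$. This proves (10).

**Step 2: A lower bound.** We combine a Gaussian prior of the type used by Pinsker (1980) with the standard mutual information bound on redundancy (see Yang and Barron, 1999).

Fix $\delta\in(0,1)$, and put
$$J=\{j:\lambda_j>0,\ \delta\le\pi hj_l\le1/\delta\text{ for all }l\},\qquad w_j=(1-\delta)\{(1-\lambda_j)^{-2}-1\}.$$
Then $|J|=O(h^{-d})$, and the $w_j$, $j\in J$, are bounded uniformly in $n$. Let $G=\sum_{j\in J}\eta_j\phi_j$, with independent $\eta_j\sim N(0,w_j/n)$.

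We first check that $G$ is small and smooth. At each point, $G$ and the coordinates of $h\nabla G$ are centered Gaussian variables with variance $O(1/(nh^d))$. A union bound over a grid of mesh $1/n$ gives
$$\|G\|_\infty+h\|\nabla G\|_\infty=O_p(\rho_n),\qquad\rho_n=\{\log n/(nh^d)\}^{1/2}.$$
Here the error between grid points is at most $C(nh)^{-1}\sum_J|\eta_j|$, which is $o_p(n^{-1/2})$ by (C3). The Hölder constant of $G$ of order $1/2$ is at most
$$(2\|G\|_\infty\|\nabla G\|_\infty)^{1/2}=O_p(\rho_nh^{-1/2})=o_p(1).$$
Hence $P(1+G\in\mathcal H)\to1$.

Now suppose that the classes $\mathcal G_n$ contain the uniform density and that $P(1+G\in\mathcal G_n)\to1$ for every $\delta$. We claim that
$$\liminf_{n\to\infty}h^d\,\mathcal R_n^*(\mathcal G_n)\ge\kappa^+.\tag{13}$$

Take a $1/n$-net $\Theta_n\subset\Theta$ of size $O(n^p)$. By (C4), $M_n\le C\sum_{\theta\in\Theta_n}\prod_if_0(x_i;\theta)$, so every e-value satisfies $\int VM_n\,dx\le C'n^p$. There is therefore a probability density $q\ge VM_n/(C'n^p)$, and
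$$\mathcal R_n(V,f)\ge\mathrm{KL}(f^{\otimes n}\|q)-O(\log n).$$
Let $D$ be the event that $1+G\in\mathcal G_n$ and $\|G\|_\infty\le\rho_n^{1/2}$, so that $P(D)\to1$. Draw the sample $\mathbf X$ from $1+G$ on $D$, and from the uniform density otherwise. Averaging over $\eta$ gives
$$\mathcal R_n^*(\mathcal G_n)\ge I(\eta;\mathbf X)-O(\log n),\tag{14}$$
where $I$ denotes mutual information.

To bound $I$ from below, estimate $\eta_j$ by $\hat\eta_j=\gamma_jn^{-1}\sum_i\phi_j(X_i)$, with $\gamma_j=w_j/(1+w_j)$. Given $\eta$, the mean squared error is at most $(1-\gamma_j)^2\eta_j^2+\gamma_j^2(1+\rho_n^{1/2})/n$ on $D$. Off $D$ it equals $\eta_j^2+\gamma_j^2/n$. Since $\mathbb E[\eta_j^2\,\mathbb I(D^c)]\le(w_j/n)\{3P(D^c)\}^{1/2}$, we obtain, uniformly over $J$,
$$\mathbb E(\hat\eta_j-\eta_j)^2\le(1+o(1))\frac{w_j}{n(1+w_j)}.$$
The $\eta_j$ are independent, and the Gaussian law maximizes entropy for a given second moment. Therefore
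$$I(\eta;\mathbf X)\ge\frac12\sum_J\log\frac{w_j/n}{\mathbb E(\hat\eta_j-\eta_j)^2}\ge\frac12\sum_J\log(1+w_j)-o(h^{-d}).$$
By concavity, $\frac12\log(1+w_j)\ge-(1-\delta)\log(1-\lambda_j)$. Passing to the limit in the Riemann sum gives
$$\liminf_{n\to\infty} h^dI(\eta;\mathbf X)\ge\frac{1-\delta}{\pi^d}\int_{[\delta,1/\delta]^d}-\log\Big(1-\prod_l\varphi(z_l)\Big)dz.$$
Expanding the logarithm shows that the right side increases to $\sum_{r\ge1}c_r^d/r=\kappa^+$ as $\delta\to0$. Together with (14), this proves (13).

**Part (i): The bias class.** By (10), the regret of $\tilde T_n$ on $\mathcal B_n$ is at most $(\kappa^++o(1))h^{-d}$.

For $f=1+G$, inequality (9) gives
$$n\,\mathrm{KL}(f\|f_h)\le(1+o_p(1))Q,\qquad Q=\frac n2\sum_J(1-\lambda_j)^2\eta_j^2.$$
Here $\operatorname{Var}Q=O(h^{-d})$, and
$$\mathbb EQ=(1-\delta)\sum_J\big(\lambda_j-\tfrac12\lambda_j^2\big)\le(1-\delta)\big(s_1-\tfrac12s_2\big).$$
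By (8) and Chebyshev's inequality, $P(1+G\in\mathcal B_n)\to1$. Now (13) gives the matching lower bound.

**Part (ii): The Fisher information ball.** Take $h\sim\{2/(3\pi Ln)\}^{1/3}$ with $1/h$ an integer. The asserted value is then asymptotic to $1/(\pi h)$.

*Lower bound.* Apply Step 2 with the Fejér kernel. It has $c_r=1/\{\pi(r+1)\}$, and hence $\kappa^+=1/\pi$. The variable $\int(G')^2=\sum_J\pi^2j^2\eta_j^2$ has variance $O(h)$ and mean
$$\frac{1-\delta}{nh^2}\sum_J\{1-(\pi hj)^2\}\le\frac{2(1-\delta)}{3\pi nh^3}\to(1-\delta)L.$$
Since $\|G\|_\infty=o_p(1)$, we have $P(1+G\in\mathcal F)\to1$. By (13), $\liminf h\,\mathcal R_n^*(\mathcal F)\ge1/\pi$.

*Upper bound.* Fix $\tau\in\{1,1/2,\ldots\}$ and use $K^{(\tau)}$. Its characteristic function $\varphi_\tau$ is $a_\tau^{-1}$ times the convolution of $\varphi_0$ with the $N(0,\tau^2)$ density. It is thus nonnegative, integrable and unimodal, so (C1a) holds. Condition (C2) follows from the formula for $K^{(\tau)}$. With $Y\sim K^{(\tau)}$, and since $\varphi_0$ is 1-Lipschitz,
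$$0\le1-\varphi_\tau(z)\le\min\big(|z|/a_\tau,\ z^2\,\mathbb EY^2/2\big).\tag{15}$$

For $f\in\mathcal F$, put $v=\sqrt f$. Then $\|v'\|_2^2\le L/4$, so $|v(x)-v(y)|^2\le L|x-y|/4$. In particular, $\mathcal F\subset\mathcal H$ for a suitable $C_0$. Write
$$f_h-f=2v(v_h-v)+\Gamma,\qquad\Gamma(x)=\int k(y,x)\{v(y)-v(x)\}^2dy.$$
The cosine coefficients $\nu_j$ of $v$ satisfy $\sum_j\pi^2j^2\nu_j^2=\|v'\|_2^2$. Hence (15) gives, uniformly over $\mathcal F$,
$$\|v_h-v\|_2\le\frac{h\sqrt L}{2a_\tau},\qquad\|\Gamma\|_1=2\sum_j(1-\lambda_j)\nu_j^2=O(h^2).$$
Also $\|\Gamma\|_\infty\le Lh\,\mathbb E|Y|/4$, so $\|\Gamma\|_2=O(h^{3/2})$. Using (9) and the uniform convergence of $f_h/f$ to one,
$$\mathrm{KL}(f\|f_h)\le\frac{1+o(1)}2\Big\|\frac{f_h-f}v\Big\|_2^2\le(1+o(1))\frac{h^2L}{2a_\tau^2}.$$
For large $n$ we have $\bar T_n\ge n^{-2}\tilde T_n$. Therefore (10) and (4) yield
$$\limsup_{n\to\infty}h\sup_{f\in\mathcal F}\mathcal R_n(\bar T_n,f)\le\frac1{3\pi a_\tau^2}+\frac1\pi\int_0^\infty\psi(\varphi_\tau(z))\,dz,\tag{16}$$
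where $\psi(\lambda)=-\log(1-\lambda)-\lambda+\lambda^2/2$.

Finally, let $\tau\to0$. Then $a_\tau\to1$ and $K^{(\tau)}\to K^{(0)}$ in $L^1$ and $L^2$, so $\varphi_\tau\to\varphi_0$ uniformly and in $L^2$. The integral over $[1,\infty)$ tends to zero, because $\psi(\lambda)=O(\lambda^2)$ near zero.

The kernels $K^{(\tau)}$ are uniformly bounded below on $[-1,1]$. Hence $1-\varphi_\tau(z)\ge az^2$ on $[0,1]$, with $a>0$ independent of $\tau$. By dominated convergence, the integral over $[0,1]$ tends to
$$\int_0^1\psi(1-z)\,dz=1-\tfrac12+\tfrac16=\tfrac23.$$
The right side of (16) therefore tends to $1/\pi$, which matches the lower bound. ∎

**Remark 2 (Comparison with splitting).** Since $\mathbb E_f(\bar T_n/T_n^\circ)\le1$, we have $\mathbb E_f|\log(T_n^\circ/\bar T_n)|\le\mathcal R_n(\bar T_n,f)+2$. Thus $\log\bar T_n=\log T_n^\circ+O_p(n^{1/3})$ uniformly over $\mathcal F$. For a simple null, a split likelihood ratio trained on $m$ observations has regret at least $m\,\mathrm{KL}(f\|f_0)$, which is of order $n$ for an even split.

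**Remark 3.** If $L<4$, the Fisher information constraint alone forces $f\ge(1-\sqrt L/2)^2$. In that case part (ii) holds without a separate lower bound on $f$.

## 4 Finite-Sample Calibration

The constant $Z_n$ does not depend on the null family. It can be computed once and reused, and the null model is fitted only to the observed sample.

### Calibration Algorithm

**Step 1. Fix the kernels.** Before seeing the data, choose kernels $k_1,\ldots,k_B$, for example one kernel shape on a grid of bandwidths.

**Step 2. Compute the constants.** For each kernel, evaluate (5) using the recursion
$$b_0=1,\qquad b_1=0,\qquad l\,b_l=\sum_{r=2}^ls_rb_{l-r}.$$
Given the $s_r$, this takes $O(n^2)$ operations. The upper bound in Theorem 2(i) may be used instead.

**Step 3. Compute the $p$-value.** Let $V$ be the average of the $B$ ratios $T_n/Z_n$, and set $\hat p=\min(1,1/V)$.

**Step 4. Decide.** Reject $H_0$ when $\hat p\le\alpha$.

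By Theorem 1(iii) and Markov's inequality, the Type I error is at most $\alpha$ for every $n\ge2$ and every null family.

**Remark 4 (Unbounded support).** For the ordinary product kernel on $\mathbb R^d$, translation invariance gives $t_2=\infty$. The mean of $T_n$ is then infinite under every simple null with a positive density, including the standard normal.

The statistic can still be calibrated. Let $Z_n(h)$ denote the constant for the unit cube. Let $\hat R$ be the smallest positive integer such that $[-\hat R,\hat R]^d$ contains the data. On $[-R,R]^d$ the ordinary kernel is dominated by the reflected one, so rescaling gives
$$\mathbb E[T_n\,\mathbb I(\hat R=R)]\le Z_n\{h/(2R)\}$$
under $H_0$. Since $\sum_{R\ge1}1/\{R(R+1)\}=1$, the ratio
$$\frac{T_n}{\hat R(\hat R+1)\,Z_n\{h/(2\hat R)\}}$$
is an e-value. Under (C1), the logarithm of its denominator is $O\{(\hat R/h)^d\}$. The resulting test is consistent whenever $n^{-1}\log T_n$ has a positive limit in probability and $\hat R^d=o_p(nh^d)$.

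## 5 Examples

**Example 1.** *Gaussian kernel.* Here $c_r=(2\pi r)^{-1/2}$, and Theorem 2 gives
$$\log Z_n^+\sim\frac{\zeta(1+d/2)}{(2\pi h^2)^{d/2}},\qquad\log Z_n\sim\frac{\zeta(1+d/2)-1}{(2\pi h^2)^{d/2}}.$$
Leaving one out thus removes the fraction $1/\zeta(1+d/2)$ of the logarithmic inflation. In the dimensions $d=1,2,4$ used by Al-Labadi et al. (2026), this fraction is $0.383$, $0.608$ and $0.832$, respectively.

For any null family on $[0,1]$, any $n\ge2$ and any fixed $h\le1$, Theorem 2(i) gives
$$P_{H_0}\Big(\log T_n\ge\frac{0.644}h+\log\frac n{(n-1)\alpha}\Big)\le\alpha.$$

**Example 2.** *Fejér kernel.* For $d=1$ and $h=1/(\pi m)$ with $m$ an integer, $\lambda_j=(1-j/m)_+$. Hence
$$\Delta_h=\frac{m^m}{m!}\,e^{-(m-1)/2}.$$
For $m=10$ this is about $30.6$. Rejecting when $\log T_n\ge6.43$ then has level at most $0.05$ for every $n\ge100$.

**Example 3.** *Shrunken centers on $\mathbb R^d$.* Let $k(y,x)=g(x-ay)$, where $g$ is any density and $0<a<1$. A linear change of variables gives $t_r=(1-a^r)^{-d}$. The null mean is now finite, and it depends on neither the kernel shape nor the bandwidth matrix.

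**Example 4.** *Multinomial data.* On $S=\{1,\ldots,m\}$ with $m\ge2$, let
$$k(y,x)=\lambda\,\mathbb I(x=y)+(1-\lambda)q_x,$$
where $q$ is a probability vector and $0\le\lambda\le1$. Then $s_r=(m-1)\lambda^r$, and Theorem 1 gives
$$Z_n^+=\sum_{l=0}^n\frac{(n)_l}{n^l}\binom{l+m-2}l\lambda^l.$$
This recovers Theorem 1 of Guo and Richardson (2021). It also explains why their polynomial does not depend on $q$: the eigenvalues of $k$ do not.

## 6 Discussion and Conclusion

The LOO kernel likelihood ratio remains inflated by a factor that is exponential in $h^{-d}$, and this factor is an explicit function of the kernel's cycle integrals. Dividing by it yields a statistic that treats the observations symmetrically and needs no resampling. Over the classes in Theorem 3, no e-value improves on the worst-case regret of this statistic, or of its average $\bar T_n$, even by a constant factor.

The optimality result concerns expected log-evidence. At a fixed level the Markov threshold is conservative, and a bootstrap test may be more powerful. The sharp constants are proved for densities bounded away from zero on a cube, and the multivariate class $\mathcal B_n$ depends on the kernel. Sharp results for densities that vanish or have unbounded support are left for future work.

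## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* 66, 6297–6302.

Al-Labadi, L., Alzaatreh, A., Yu, R. and Bao, K. (2026). Goodness-of-fit tests via kernel density estimation: univariate and multivariate approaches. arXiv:2610.22541.

Dixit, V. and Martin, R. (2023). Anytime valid and asymptotically optimal inference driven by predictive recursion. arXiv:2309.13441.

Duin, R. P. W. (1976). On the choice of smoothing parameters for Parzen estimators of probability density functions. *IEEE Trans. Comput.* C-25, 1175–1179.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* 86, 1091–1128.

Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Trans. Inform. Theory* 67, 549–558.

Habbema, J. D. F., Hermans, J. and van den Broek, K. (1974). A stepwise discriminant analysis program using density estimation. *Compstat 1974*, 101–110.

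Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* 15, 1491–1519.

Hao, Y. and Chan, K. W. (2026). Anytime-valid goodness-of-fit test by e-spacings. arXiv:2611.23775.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Rissanen, J., Speed, T. P. and Yu, B. (1992). Density estimation by stochastic complexity. *IEEE Trans. Inform. Theory* 38, 315–323.

Stanley, R. P. (1999). *Enumerative Combinatorics, Volume 2*. Cambridge University Press.

Szpankowski, W. (1998). On asymptotics of certain recurrences arising in universal coding. *Probl. Inf. Transm.* 34, 142–146.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* 117, 16880–16890.

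Xu, X. and Liang, F. (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli* 16, 543–560.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
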